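# Orthogonalization, truncation and time integration of well-scaled tree tensor networks in polylogarithmic depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel integrators for tree tensor networks solve their differential equations simultaneously, but orthogonalization and truncation still pass through the tree level by level. We remove these sweeps. Consider a network on any binary tree with $N$ nodes, ranks at most $r$ and mode sizes at most $n$, whose partial contractions have norm at most $\kappa$. We give randomized algorithms that orthogonalize and quasi-optimally truncate it, up to an absolute error $\varepsilon$. In exact arithmetic, with a dense matrix factorization counted as one step, their depth is a fixed power of $\log(Nrn\kappa/\varepsilon)$. Up to such a factor, their work is the $O(Nr^4+Nnr^2)$ of the sequential sweeps, whereas parallel prefix computation needs $O(Nr^6)$. Neither the height of the tree nor small singular values enter. For tensor trains of length $d$ the work is $dr^3(n+r)$ up to logarithms, which matches the sequential cost if $n\ge r$. For linear autonomous dissipative equations with few-body operators of bounded tree rank, we obtain a robust integrator of any fixed order whose complete step has polylogarithmic depth. Up to the tolerances, it conserves norm and energy for Schrödinger equations and dissipates energy for linear gradient flows.

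## 1 Introduction

We consider the numerical solution of tensor evolution equations
$$\dot A(t)=F(A(t)),\qquad A(0)=A_0\in\mathbb C^{n_1\times\dots\times n_d},$$
for large $d$. Dynamical low-rank approximation [1] keeps the solution in a factorized format, here a tree tensor network (TTN). Integrators for this format that are robust to small singular values include the projector-splitting integrator [2] and the augmented basis-update & Galerkin (BUG) integrator [3]. Both solve differential equations on one level of the tree after the other.

The parallel BUG integrator of Ceruti, Kusch, Lubich and Sulz [4] solves the equations at all nodes at once. Kusch and Sulz [5] recently raised its order to two. They also gave a second method, which conserves norm and energy up to truncation at the price of parallelism. Both papers point out that the linear algebra remains sequential. Hence the time for one step is at least proportional to the height of the tree, however many processors are available.

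The same bottleneck is present in the standard truncation algorithms [6,7]. On balanced trees it is harmless [8]. For tensor trains, one can distribute the work inside each core and keep the sweep [9]. One can also sweep over several segments at once with inverted singular values at their interfaces [10,11], for which no robust error bound is expected [4]; see also [12]. Logarithmic depth can be reached by a parallel prefix computation [13] with the $r^2\times r^2$ transfer matrices, but this costs $r^6$ operations per node. Recursive sketches [14] have a size that grows with $d$ and with $\varepsilon^{-2}$. We know of no earlier method that combines polylogarithmic depth and high accuracy with nearly sequential work on arbitrary binary trees.

This work gives such a method for networks with bounded partial contractions (Theorem 4.2). The class contains sums of orthonormal networks and their images under few-body operators. The main step is a parallel solver for recurrences of completely positive maps with bounded products (Theorem 3.1), which requires no decay of correlations. It has two ingredients.

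- A segment of any length is represented by about $r$ random products of its core slices. We merge the samples of neighbouring segments by a matching procedure that, outside an event of very small probability, introduces neither bias nor dependence.
- These crude representations precondition an iteration. The variance of each is bounded by the norm that its segment dissipates. Dissipation telescopes, so the sample size needed for geometric convergence grows only polylogarithmically with the length.

Several ideas are borrowed. The sampling distribution is that of Ferris and Vidal [15]. Joining short random paths into long ones is known for Markov chains [16] and particle smoothers [17], where the state at a junction is observable; here it is not. Iterating a Monte Carlo method on its residual goes back to Halton [18]. Preconditioning by dyadic shortcuts comes from solvers for graph Laplacians and branching programs [19,20,21], and a telescoping bound on lost variance appears in [22].

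Our results concern complexity. The logarithmic powers are large, and we report no experiments. For tensor trains with $n<r$, the work exceeds the sequential work by a factor $r/n$ besides logarithms. The integrator of Section 5 combines full parallelism with the conservation properties sought in [5], for linear autonomous dissipative problems. It does not reproduce the particular recursions of [5].

Section 2 recalls the sweeps and fixes the cost model. Section 3 treats tensor trains, Section 4 general binary trees, and Section 5 time integration.

## 2 Recap: Tree tensor networks and their sweeps

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the Frobenius, spectral and trace norms, and $\preceq$ for the semidefinite order. A density matrix is a positive semidefinite matrix of trace one.

Let $\bar\tau$ be a binary tree with $N$ nodes, and write $\sigma\le\tau$ if $\sigma$ is a subtree of $\tau$. A network consists of a matrix $U_\ell\in\mathbb C^{n_\ell\times r_\ell}$ for each leaf and a matricized connecting tensor, or core, $C_\tau\in\mathbb C^{r_{\tau_1}r_{\tau_2}\times r_\tau}$ for each $\tau=(\tau_1,\tau_2)$. It defines the basis matrices
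$$U_\tau=(U_{\tau_1}\otimes U_{\tau_2})C_\tau .$$
Throughout, $n_\ell\le n$ and $r_\tau\le r$. We allow $r_{\bar\tau}>1$, so that the columns of $U_{\bar\tau}$ form a list of tensors. The network is *orthonormal* if all $U_\ell$ and $C_\tau$ have orthonormal columns. A tensor is in *orthonormal form* if it is given as a scalar times such a network with $r_{\bar\tau}=1$.

Orthogonalization rests on the Gram matrices $G_\tau=U_\tau^*U_\tau$, which are computed from the leaves to the root by
$$G_\tau=C_\tau^*(G_{\tau_1}\otimes G_{\tau_2})C_\tau. \tag{1}$$
For $X$ in orthonormal form, the matricization with the modes of $\tau$ as rows satisfies $\mathrm{Mat}_\tau(X)\mathrm{Mat}_\tau(X)^*=U_\tau W_\tau U_\tau^*$. Truncation rests on the matrices $W_\tau$. They are computed from the root to the leaves by partial traces,
$$W_{\bar\tau}=\|X\|^2,\qquad W_{\tau_1}=\operatorname{Tr}_2(C_\tau W_\tau C_\tau^*),\qquad W_{\tau_2}=\operatorname{Tr}_1(C_\tau W_\tau C_\tau^*). \tag{2}$$
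These sweeps, like their QR-based variants, cost $O(Nr^4+Nnr^2)$ operations [6].

We assume exact arithmetic and independent uniform random numbers. *Work* is the number of operations, with classical matrix multiplication and the usual cubic cost for singular value and eigenvalue decompositions. *Depth* is the length of the longest chain of dependent operations, where such a decomposition counts as one. Data depending only on the tree are regarded as precomputed.

The symbol $\tilde O$ hides a fixed power of the logarithm of the problem dimensions, of $\kappa$, of $1/\varepsilon$ and of $1/\zeta$, where $\zeta$ is the failure probability. In particular, depth $\tilde O(1)$ means polylogarithmic depth.

## 3 Parallel sweeps for tensor trains

Let $K_{j,1},\dots,K_{j,q}\in\mathbb C^{r\times r}$ be given for $j=1,\dots,d$, and set
$$E_j(x)=\sum_{s=1}^qK_{j,s}^*\,x\,K_{j,s},\qquad E_{(a,b]}=E_b\circ\dots\circ E_{a+1}.$$
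Rectangular matrices are padded with zeros. Each map $E$ of this form satisfies $\|E(x)\|_2\le\|E(I)\|_2\|x\|_2$. We want to solve
$$x_0=f_0,\qquad x_j=E_j(x_{j-1})+f_j, \tag{3}$$
and the adjoint recurrence $y_d=f_d$, $y_{j-1}=E_j^\dagger(y_j)+f_{j-1}$, where $E_j^\dagger(y)=\sum_sK_{j,s}yK_{j,s}^*$. If the $K_{j,s}$ are the slices of the cores of a tensor train, these recurrences contain (1) and (2), with $q=n$.

### 3.1 Formulation of the algorithm

We formulate the algorithm for $d$ a power of two and for *unital* maps, $E_j(I)=I$. The general case is reduced to this one at the end of Section 3.2. Put
$$\nu=1+\log_2d,\qquad m=64\nu^2r,\qquad \gamma=\frac1{26\nu}.$$

A *block* is a dyadic interval $J=(i2^k,(i+1)2^k]\subset(0,d]$. Its lower and upper halves are $J'$ and $J''$. A *word* on $J=(a,b]$ is a tuple $w=(s_{a+1},\dots,s_b)$. It is stored through its matrix $K_w=K_{a+1,s_{a+1}}\cdots K_{b,s_b}$. We have
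$$E_J(x)=\sum_wK_w^*xK_w,\qquad \sum_wK_w^*K_w=I.$$
Each density matrix $\rho$ therefore defines a probability distribution
$$p_{J,\rho}(w)=\operatorname{tr}(K_w\rho K_w^*).$$
We abbreviate $p_J=p_{J,I/r}$, so that $p_J(w)=\|K_w\|^2/r$.

The algorithm consists of three procedures and an outer loop. Its integer parameters $t$, $P$ and $M_0$ are fixed in the proof of Theorem 3.1.

**1. Estimate.** Given $\nu m$ independent words $w_{s,i}\sim p_J$, define the random linear map $S_J(x)=y_\nu$ by $y_0=0$ and
$$y_s=y_{s-1}+\frac1m\sum_{i=1}^m\frac{K_{w_{s,i}}^*\,(xK_{w_{s,i}}-K_{w_{s,i}}y_{s-1})}{p_J(w_{s,i})}. \tag{4}$$
For a block of length one, let $S_J=E_J$.

**2. Refine.** Fix a block $J$ and shift indices so that $J=(0,l]$. Let $\mathcal D(i,j)$ be the set of maximal blocks contained in $(i,j]$. These partition $(i,j]$, and there are at most $2\nu$ of them. Given linear maps $S_B$ for all blocks $B\subset J$, let $S_{i\to j}$ be their composition along $\mathcal D(i,j)$. For a source $f=(f_0,\dots,f_l)$, define an approximate solution of (3) and its residual by
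$$(\mathcal Mf)_j=\sum_{i\le j}S_{i\to j}f_i,\qquad (\mathcal Tf)_j=f_j+E_j(\mathcal Mf)_{j-1}-(\mathcal Mf)_j,\qquad (\mathcal Tf)_0=0 .$$

The vector $x=\mathcal Mf$ is computed by a prefix scan [13]. First, for blocks of increasing length,
$$g_{(j-1,j]}=f_j,\qquad g_B=S_{B''}g_{B'}+g_{B''}.$$
Then $x_0=f_0$ and $x_j=S_Bx_a+g_B$, where $B=(a,j]$ is the largest block in $J$ that ends at $j$. This takes $O(\nu)$ layers and applies each $S_B$ at most twice.

Take $t$ independent families of independent estimates (4), with operators $\mathcal M_s$ and $\mathcal T_s$. For an input matrix $x$, set
$$f^0=(x,0,\dots,0),\qquad f^s=\mathcal T_sf^{s-1},\qquad \widehat E_J(x)=\sum_{s=1}^t(\mathcal M_sf^{s-1})_l .$$
The linear map $\widehat E_J$ is built from sums and maps $x\mapsto AxB$. Reversing this computation evaluates $\widehat E_J^\dagger$ with the same order of work and, up to a logarithm, the same depth.

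**3. Merge.** The input consists of density matrices $\rho,\rho'$, of $M\ge P/\gamma$ words $u\sim p_{J'',\rho}$, and of $M$ words $v\sim p_{J',\rho'}$. All words are independent. To each $u$ belongs the density matrix
$$\sigma_u=K_u\rho K_u^*/p_{J'',\rho}(u).$$
Place $P$ of the words $u$ in a pool. Process the first $M-P$ words $v$ in batches of size $\gamma P$, the last one possibly smaller. For each batch, with current pool $u_1,\dots,u_P$:

- Independently give each $v$ the label $i\in\{1,\dots,P\}$ with probability
$$\frac{\operatorname{tr}(K_v\sigma_{u_i}K_v^*)}{(1+5\gamma)P\,\operatorname{tr}(K_v\rho'K_v^*)}, \tag{5}$$
and no label otherwise. Stop with failure if these numbers sum to more than one.
- For each label $i$ that occurs, take the first $v$ with this label and output the word $(v,u_i)$, with matrix $K_vK_{u_i}$. Replace $u_i$ in the pool by an unused word.

Return the first $\lceil(1-13\gamma)M\rceil$ outputs. Stop with failure if there are fewer.

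**4. Loop over the levels.** For $k=1,\dots,\log_2d$, treat all blocks $J_0$ of length $2^k$ in parallel.

- Set $\rho_{J_0}=I/r$ and descend through the blocks $J\subset J_0$. With $\tilde\rho$ the Hermitian part of $\widehat E_{J''}^\dagger(\rho_J)$, set
$$\rho_{J''}=\rho_J,\qquad \rho_{J'}=\frac{\tilde\rho+2\gamma I/r}{\operatorname{tr}(\tilde\rho+2\gamma I/r)}. \tag{6}$$
- Draw $M_0$ fresh words from $p_{J,\rho_J}$ on each block $J\subset J_0$ of length one. Merge them upwards, using $\rho=\rho_J$ and $\rho'=\rho_{J'}$ on the block $J$.
- Store $t\nu m$ of the resulting words on $J_0$. Together with the words stored at earlier levels, they define $\widehat E_{J_0}$.

Finally, solve (3) by one scan with $\widehat E_B$ in place of $S_B$. The reversed computation solves the adjoint recurrence.

### 3.2 Error and cost bound

**Theorem 3.1.** *Assume that $\|E_{(a,b]}(I)\|_2\le\kappa$ for all $0\le a\le b\le d$, with $\kappa$ given, and let $\varepsilon,\zeta\in(0,1)$. There is a randomized algorithm with work $\tilde O(dr^3(q+r))$ and depth $\tilde O(1)$ that, with probability at least $1-\zeta$, returns matrices $\tilde x_j$ with*
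$$\|\tilde x_j-x_j\|\le\varepsilon\sum_{i=0}^d\|f_i\|,\qquad j=0,\dots,d .$$
*The same holds for the adjoint recurrence.*

The proof has three parts, each concerning unital maps.

- Lemma 3.2 bounds the variance of one estimate by the dissipation in its block.
- Lemma 3.3 deduces that refinement converges geometrically.
- Lemma 3.4 shows that merging supplies the independent words that these two lemmas assume.

For an interval $J$, put $\Gamma_J(x)=E_J(x^*x)-E_J(x)^*E_J(x)$. Expanding the left-hand side gives, for every matrix $y$,
$$\sum_w(xK_w-K_wy)^*(xK_w-K_wy)=\Gamma_J(x)+(y-E_Jx)^*(y-E_Jx). \tag{7}$$
In particular, $\Gamma_J(x)\succeq0$.

**Lemma 3.2.** *The error $\Delta_J=S_J-E_J$ has mean zero. With $\theta=r/m=1/(64\nu^2)$, every fixed $x$ satisfies*
$$\mathbb E\,[(\Delta_Jx)^*\Delta_Jx]\preceq2\theta\Big(\Gamma_J(x)+\frac1dE_J(x^*x)\Big).$$

*Proof.* Let $z_s=y_s-E_Jx$. Given $y_{s-1}$, each summand in (4) has mean $E_Jx-y_{s-1}$. Thus $z_s$ is a centred average of $m$ independent terms. Since $K_wK_w^*\preceq r\,p_J(w)I$, identity (7) yields
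$$\mathbb E[z_s^*z_s\mid y_{s-1}]\preceq\theta\,\big(\Gamma_J(x)+z_{s-1}^*z_{s-1}\big).$$
Iterate this bound, starting from $z_0^*z_0\preceq E_J(x^*x)$. As $\theta\le1/2$, we have $\theta/(1-\theta)\le2\theta$ and $\theta^\nu\le\theta/d$. ∎

**Lemma 3.3.** *Suppose that the stored words are independent, with law $p_B$ on each block $B$. Then, in the operator norm induced by the Frobenius norm,*
$$\mathbb E\,\|\widehat E_J-E_J\|_{\rm op}^2\le\nu r^3\,4^{-t}.$$

*Proof.* Let $J=(0,l]$. At position $j$ we use the Hilbert seminorm
$$|x|_j^2=\operatorname{tr}E_{(j,l]}(x^*x).$$
Then $|\cdot|_l$ is the Frobenius norm, and for $a\le b$,
$$|x|_a^2-|E_{(a,b]}x|_b^2=\operatorname{tr}E_{(b,l]}\big(\Gamma_{(a,b]}(x)\big)\ge0 .$$
For a block $B=(a_B,b_B]$, define the nonnegative quadratic form
$$\lambda_B(x)=|x|_{a_B}^2-|E_Bx|_{b_B}^2+\frac1d|x|_{a_B}^2 .$$
Lemma 3.2 gives
$$\mathbb E\,|\Delta_Bx|_{b_B}^2\le2\theta\,\lambda_B(x). \tag{8}$$
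There are at most $\nu$ block lengths. The blocks of one length are disjoint, and there are at most $d$ of them. Telescoping therefore yields
$$\sum_{B\subset(i,l]}\lambda_B(E_{(i,a_B]}x)\le2\nu\,|x|_i^2. \tag{9}$$

**(a) A single source.** Let $f$ have only one nonzero entry, a deterministic matrix $v$ at position $i$. Put $x_j=S_{i\to j}v$, and $\xi_B=\Delta_Bx_{a_B}$ for blocks $B\subset(i,l]$.

The $\xi_B$ are centred and pairwise uncorrelated. Indeed, if $B\ne\tilde B$ and $b_B\ge b_{\tilde B}$, then $\Delta_B$ is independent of the pair $(x_{a_B},\xi_{\tilde B})$.

Every initial part of $\mathcal D(i,j)$ is itself of the form $\mathcal D(i,b)$. Hence
$$x_j=E_{(i,j]}v+\sum_{B\in\mathcal D(i,j)}E_{(b_B,j]}\xi_B . \tag{10}$$
Let $V=\sum_B\mathbb E|\xi_B|_{b_B}^2$. We apply (8), insert (10), and use (9) for $v$ and for each $\xi_B$. All mixed terms have expectation zero, so
$$V\le2\theta\sum_B\mathbb E\,\lambda_B(x_{a_B})\le4\theta\nu\,(|v|_i^2+V).$$
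Since $4\theta\nu=1/(16\nu)$, it follows that $V\le|v|_i^2/(8\nu)$.

The residual vanishes for $j\le i$. For $j>i$, formula (10) shows that $(\mathcal Tf)_j=E_jx_{j-1}-x_j$ is a signed sum of the terms $E_{(b_B,j]}\xi_B$ with $B$ in exactly one of $\mathcal D(i,j-1)$ and $\mathcal D(i,j)$.

A block belongs to $\mathcal D(i,j)$ precisely if it lies in $(i,j]$ and its parent does not. The indices $j$ for which this holds form an interval. Each $\xi_B$ thus appears in at most two residuals, and
$$\sum_j\mathbb E\,|(\mathcal Tf)_j|_j^2\le2V\le\frac{|v|_i^2}{4\nu}. \tag{11}$$

**(b) General sources.** Call a random source *admissible* if its nonzero entries split into at most $\nu$ classes such that $\mathbb E[f_i\otimes\overline{f_{i'}}]=0$ for distinct $i,i'$ in one class. Let $f^{[i]}$ be the source that retains only the entry $f_i$. By the Cauchy–Schwarz inequality over the classes, every deterministic nonnegative Hermitian form $Q$ then satisfies
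$$\mathbb E\,Q(f)\le\nu\sum_i\mathbb E\,Q(f^{[i]}). \tag{12}$$

The source $f^0$ is admissible. We claim that $\mathcal Tf$ is admissible whenever $f$ is independent of $\mathcal T$. Group the indices $j\ge1$ by the largest power $2^k$ that divides them, and put $a=j-2^k$.

The interval $(a,j]$ is the largest block in $J$ ending at $j$. Consequently, no block inside $(0,j]$ contains both $a$ and $a+1$. Condition on $f$ and on all $S_B$ with $B\subset(0,a]$. The remaining maps are independent and unbiased. So the conditional means of $(\mathcal Mf)_{j-1}$ and $(\mathcal Mf)_j$ are the values of the exact recurrence started from $(\mathcal Mf)_a$, and $(\mathcal Tf)_j$ has conditional mean zero. Earlier indices of the same class are smaller than $a$, so their residuals are fixed by the conditioning. This proves the claim.

Apply (12) with $Q(f)=\mathbb E_{\mathcal T}\sum_j|(\mathcal Tf)_j|_j^2$. By (11),
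$$\sum_j\mathbb E\,|f_j^s|_j^2\le\frac14\sum_j\mathbb E\,|f_j^{s-1}|_j^2 .$$

**(c) Conclusion.** Let $\Sigma(f)=\sum_iE_{(i,l]}f_i$. The definition of $\mathcal T$ gives, by telescoping, $\Sigma(f)=(\mathcal Mf)_l+\Sigma(\mathcal Tf)$. Hence $E_Jx-\widehat E_Jx=\Sigma(f^t)$, and (12) gives
$$\mathbb E\,\|E_Jx-\widehat E_Jx\|^2\le\nu4^{-t}|x|_0^2\le\nu r4^{-t}\|x\|^2 .$$
Summation over the $r^2$ matrix units proves the lemma. ∎

**Lemma 3.4.** *Let $\bar\rho=E_{J''}^\dagger(\rho)$, and assume*
$$\bar\rho+\frac\gamma rI\preceq(1+3\gamma)\rho'. \tag{13}$$
*Then the output of Merge is within total variation distance*
$$Mr\,e^{-\gamma^3P/(6r)}+e^{-2\gamma M}$$
*of $\lceil(1-13\gamma)M\rceil$ independent words with law $p_{J,\rho}$.*

*Proof.* Call a pool *good* if
$$\sum_{i=1}^P\sigma_{u_i}\preceq(1+5\gamma)P\rho'.$$
For a good pool, the numbers (5) sum to at most one. Moreover, $\rho'$ is positive definite, so every $v$ with $K_v\neq0$ can occur. A candidate equals $v$ and receives the label $i$ with probability
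$$\frac{p_{J',\sigma_{u_i}}(v)}{(1+5\gamma)P}.$$
Thus every label has probability $1/((1+5\gamma)P)$, *whatever the pool contains*. Given the label $i$, the candidate has law $p_{J',\sigma_{u_i}}$.

Consider an ideal process that, for every pool, first draws labels with these constant probabilities and then draws the labelled words from these conditional laws. It can be coupled with the actual process until the first bad pool occurs.

In the ideal process, the labels are independent of the words $u$. Conditionally on all labels, each pool therefore consists of $P$ independent words with law $p_{J'',\rho}$. The outputs use distinct words $u$. They are independent, with law
$$p_{J'',\rho}(u)\,p_{J',\sigma_u}(v)=\operatorname{tr}(K_vK_u\rho K_u^*K_v^*)=p_{J,\rho}(v,u).$$

We next bound the probability of a bad pool in the ideal process. The matrix Chernoff inequality [23, Theorem 1.1] implies the following. If $X_1,\dots,X_P$ are independent positive semidefinite $r\times r$ matrices with mean $I$ and $\|X_i\|_2\le R$, then for $0<\gamma\le1$,
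$$\mathbb P\Big(\big\|\sum_iX_i\big\|_2\ge(1+\gamma)P\Big)\le r\,e^{-\gamma^2P/(3R)} .$$
We have $\mathbb E\sigma_u=\bar\rho$. Take
$$A=\bar\rho+\frac\gamma rI,\qquad X_i=A^{-1/2}\Big(\sigma_{u_i}+\frac\gamma rI\Big)A^{-1/2},\qquad R=\frac{2r}\gamma .$$
By (13) and $(1+\gamma)(1+3\gamma)\le1+5\gamma$, a given pool is bad with probability at most $re^{-\gamma^3P/(6r)}$. There are at most $M$ pools.

Finally, a candidate yields no output if it has no label or repeats a label of its batch. Given all earlier labels, this has probability at most $5\gamma+\gamma$. By the scalar Chernoff bound, more than $12\gamma M$ candidates are lost with probability at most $e^{-2\gamma M}$. Otherwise there are at least $M-P-12\gamma M\ge(1-13\gamma)M$ outputs. ∎

*Proof of Theorem 3.1.* We append identity maps to make $d$ a power of two.

**(a) Unital maps.** Let $\eta=\gamma\varepsilon/r$. Choose $t=\tilde O(1)$ such that $2d\nu r^34^{-t}\le\eta^2\zeta/2$. For independent stored words, Lemma 3.3 and Markov's inequality give, with probability at least $1-\zeta/2$,
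$$\|\widehat E_J-E_J\|_{\rm op}\le\eta\quad\text{for all blocks }J. \tag{14}$$

Choose a multiple $P=\tilde O(r)$ of $26\nu$ with $P\ge r$, and put $M_0=2\max(P/\gamma,t\nu m)$. We take $P$ large enough that the bound of Lemma 3.4 is at most $\zeta/(2d\nu)$ for $M_0/2\le M\le M_0$. Since $(1-13\gamma)^\nu\ge1/2$, all sample sizes stay in this range.

Suppose that (14) holds for the blocks of length less than $2^k$. Then $\|\tilde\rho-E_{J''}^\dagger(\rho_J)\|_2\le\gamma/r$ in (6). The numerator in (6) dominates $E_{J''}^\dagger(\rho_J)+\gamma I/r$ and has trace at most $1+3\gamma$. Hence (13) holds.

By Lemma 3.4, conditionally on all earlier levels, the words stored at level $k$ are within total variation distance $\zeta/(2\nu)$ of independent words with laws $p_{J_0}$. These laws do not depend on the earlier levels. We may therefore couple the algorithm, level by level, with fully independent stored words. It follows that the algorithm does not fail and achieves (14) with probability at least $1-\zeta$.

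Each $E_B$ is a contraction in the spectral norm, and $\widehat E_B$ differs from it by at most $\sqrt r\eta$ in the induced norm. A product of at most $2\nu$ maps $\widehat E_B$ thus has an error of at most
$$\sqrt r\big((1+\sqrt r\eta)^{2\nu}-1\big)\le4\nu r\eta\le\varepsilon$$
in $\|\cdot\|_{\rm op}$. This proves the error bound for the final scan and its adjoint.

It remains to count operations.

- One estimate (4) costs $O(\nu mr^3)=\tilde O(r^4)$. Applying $\widehat E_J$ or its adjoint therefore takes work $\tilde O(|J|r^3(q+r))$ and depth $\tilde O(1)$.
- Sampling on a block of length one costs $\tilde O(qr^3)$.
- A merge forms $O(M)$ products of $r\times r$ matrices. The numbers (5) then require $O(MP)$ inner products between matrices $K_v^*K_v$ and $\sigma_u$. The work is $O(Mr^3+MPr^2)=\tilde O(r^4)$. There are $\tilde O(1)$ batches, each of depth $\tilde O(1)$.

The total length of all blocks is $\nu d$, and the outer loop has fewer than $\nu$ passes. This gives the stated cost.

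**(b) Maps with $E_j(I)\preceq I$.** Add a basis vector $e$ and extend the $K_{j,s}$ by zero. Append the matrix $ee^*$ and the $r$ matrices $e\,a_i$, where $a_i$ are the rows of $(I-E_j(I))^{1/2}$, extended by zero. The new maps are unital and send $x\oplus0$ to $E_j(x)\oplus0$. Thus (a) applies, and the adjoint is obtained by restriction.

**(c) The general case.** Call positive definite matrices $H_a,\dots,H_b$ a *gauge* on $(a,b]$ if $E_j(H_{j-1})\preceq H_j$ for $a<j\le b$. Replacing $K_{j,s}$ by $H_{j-1}^{1/2}K_{j,s}H_j^{-1/2}$ then reduces the recurrence on $(a,b]$ to case (b). If $H_j$ and $H_j^{-1}$ are polynomially bounded in $d\kappa$, the required accuracy changes only by a polynomial factor.

By induction on the length, we construct on every block a gauge with
$$\tfrac12I\preceq H_j\preceq(d+2)\kappa I. \tag{15}$$
On $(a,b]$, the solution of $Z_a=I$, $Z_j=E_j(Z_{j-1})+I$ satisfies $I\preceq Z_j\preceq(d+1)\kappa I$. Any Hermitian matrices with $\|H_j-Z_j\|_2\le1/(2\kappa)$ satisfy (15). They form a gauge, because
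$$E_j(H_{j-1})\preceq Z_j-\tfrac12I\preceq H_j .$$

For length one, the $Z_j$ are computed directly. For a longer block, multiply the gauge of the upper half by $2(d+2)\kappa$ and join it to that of the lower half, using the upper value at the junction. By (15), this is a polynomially bounded gauge on the whole block. Case (b) then computes the $Z_j$ to the required accuracy, which restores (15).

After $\nu$ levels we have a gauge on $(0,d]$. Dividing $\zeta$ among the $O(d)$ calls completes the proof. ∎

## 4 Parallel sweeps for tree tensor networks

### 4.1 Well-scaled networks

For $\sigma\le\tau$, let $U_{\tau/\sigma}$ be the matrix obtained from the recursion for $U_\tau$ when $U_\sigma$ is replaced by the identity of size $r_\sigma$. It is the contraction of the part of $\tau$ outside $\sigma$.

**Definition 4.1.** A network is *$\kappa$-bounded* if all matrices $C_\tau$, $U_\tau$ and $U_{\tau/\sigma}$ have spectral norm at most $\kappa$.

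No lower bound on a singular value is involved. We use two examples.

First, if all leaves and cores are contractions, except for a root core of norm at most $\kappa\ge1$, then the network is $\kappa$-bounded.

Second, the concatenation $[X_1,\dots,X_s]$ of $\kappa$-bounded networks is $\sqrt s\,\kappa$-bounded. Its basis matrices are the concatenated ones. In its cores and in its matrices $U_{\tau/\sigma}$, different networks occupy disjoint rows and columns. In the same way, the sum $X_1+\dots+X_s$ is $s\kappa$-bounded.

### 4.2 Orthogonalization and truncation

**Theorem 4.2.** *Let a $\kappa$-bounded network on a binary tree be given, together with $\kappa$ and $\varepsilon,\zeta\in(0,1)$. With probability at least $1-\zeta$, each of the following can be computed with work $\tilde O(Nr^4+Nnr^2)$ and depth $\tilde O(1)$.*

*(a) Positive semidefinite matrices $\tilde G_\tau$ with $\|\tilde G_\tau-G_\tau\|_2\le\varepsilon$ for all $\tau$.*

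*(b) An orthonormal network $\widehat U$ with ranks at most $r_\tau$, and matrices $R_\tau$ with $\|U_\tau-\widehat U_\tau R_\tau\|_2\le\varepsilon$ for all $\tau$.*

*(c) If the network represents one tensor $X$ and ranks $k_\tau\ge1$ are prescribed, a tensor $Y$ in orthonormal form with ranks at most $k_\tau$ and*
$$\|X-Y\|\le\Big(\sum_{\tau<\bar\tau}\ \sum_{i>k_\tau}\sigma_i(\mathrm{Mat}_\tau X)^2\Big)^{1/2}+\varepsilon .$$
*Alternatively, given $\vartheta>0$, each $k_\tau\geq1$ may be chosen minimal such that the computed sum of discarded squared singular values is at most $\vartheta^2/N$. Then $\|X-Y\|\le\vartheta+\varepsilon$.*

*Proof.* Join each inner node to its larger child. This splits the tree into *heavy paths*, and a path from the root to a leaf meets at most $1+\log_2N$ of them [24]. We treat simultaneously all heavy paths that have the same number of heavy paths above them. The failure probability is divided among all calls of Theorem 3.1.

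**(a)** Compute $G_\ell$ at the leaves directly, and treat the heavy paths from the bottom up. If $\tau_1$ is the larger child of $\tau$, then (1) reads $G_\tau=E_\tau(G_{\tau_1})$ with
$$E_\tau(x)=C_\tau^*(x\otimes G_{\tau_2})C_\tau .$$
The product of these maps from $\sigma$ up to $\tau$ sends $I$ to $U_{\tau/\sigma}^*U_{\tau/\sigma}$. Its norm, induced by the spectral norm, is therefore at most $\kappa^2$.

Suppose that the Gram matrices of the smaller children are known up to $\delta$, with positive semidefinite approximations. Factorizing these gives maps $\tilde E_\tau$ of the form in Section 3, with $q\le r$, at cost $O(r^4)$ each. They differ from $E_\tau$ by at most $\kappa^2\delta$. Along the path,
$$\tilde E_{(a,b]}-E_{(a,b]}=\sum_{a<j\le b}E_{(j,b]}(\tilde E_j-E_j)\tilde E_{(a,j-1]} .$$
If $N\kappa^4\delta\le1/2$, induction on $b-a$ shows that $\tilde E_{(a,b]}$ has norm at most $2\kappa^2$ and that the difference has norm at most $2N\kappa^6\delta$.

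Apply Theorem 3.1 with accuracy $\delta/\sqrt r$. Replace each result by the positive part of its Hermitian part, which at most doubles the error. The Gram matrices on the path are then known up to $6N\kappa^8\delta$.

It suffices to start with $\delta=\varepsilon(6N\kappa^8)^{-2-\log_2N}$, for which $\log(1/\delta)=\tilde O(1)$.

**(b)** Put $\hat r_\ell=\min(r_\ell,n_\ell)$ and $\hat r_\tau=\min(r_\tau,\hat r_{\tau_1}\hat r_{\tau_2})$. Then $\operatorname{rank}G_\tau\le\hat r_\tau$. These numbers are found by scans along the heavy paths, since the maps $z\mapsto\min(a,bz)$ are closed under composition.

Use (a) with accuracy $\delta\le1$. From the $\hat r_\tau$ leading eigenpairs of $\tilde G_\tau$, form $R_\tau\in\mathbb C^{\hat r_\tau\times r_\tau}$. Weyl's inequality gives $\|R_\tau^*R_\tau-G_\tau\|_2\le2\delta$. At all nodes simultaneously, set
$$Z_\ell=U_\ell,\qquad Z_\tau=(R_{\tau_1}\otimes R_{\tau_2})C_\tau .$$
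Let $Q_\tau$ be a polar factor of $Z_\tau R_\tau^*$ with orthonormal columns. It exists by the choice of $\hat r_\tau$. This use of polar factors in place of inverses is familiar from [25]. The $Q_\tau$ are the leaves and cores of $\widehat U$.

Write $|Z|=(Z^*Z)^{1/2}$. The Powers–Størmer inequality [26] states that $\|A^{1/2}-B^{1/2}\|^2\le\|A-B\|_1$ for $A,B\succeq0$. Omitting the index $\tau$, and using $\|ZR^*\|_1\ge\operatorname{tr}(|Z||R|)$, we obtain
$$\|Z-QR\|^2=\|Z\|^2+\|R\|^2-2\|ZR^*\|_1\le\big\||Z|-|R|\big\|^2\le\|Z^*Z-R^*R\|_1\le10r\kappa^4\delta=:\beta^2 .$$

The errors $D_\tau=U_\tau-\widehat U_\tau R_\tau$ satisfy
$$D_\tau=(D_{\tau_1}\otimes U_{\tau_2})C_\tau+(U_{\tau_1}\otimes D_{\tau_2})C_\tau+\Xi_\tau,$$
where
$$\Xi_\tau=(\widehat U_{\tau_1}\otimes\widehat U_{\tau_2})(Z_\tau-Q_\tau R_\tau)-(D_{\tau_1}\otimes D_{\tau_2})C_\tau .$$
Put $\Xi_\ell=D_\ell$ at the leaves. Unrolling the recursion writes $D_\tau$ as the sum over $\sigma\le\tau$ of $U_{\tau/\sigma}$ with $\Xi_\sigma$ inserted at $\sigma$. Thus
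$$\|D_\tau\|_2\le\kappa\sum_{\sigma\le\tau}\|\Xi_\sigma\|_2,\qquad \|\Xi_\sigma\|_2\le\beta+\kappa\|D_{\sigma_1}\|_2\|D_{\sigma_2}\|_2,$$
where the last term is absent at a leaf. If $4N^2\kappa^3\beta\le1$, induction from the leaves gives $\|\Xi_\sigma\|_2\le2\beta$ and $\|D_\tau\|_2\le2N\kappa\beta$. A value of $\delta$ polynomially small in $\varepsilon/(Nr\kappa)$ proves (b).

**(c)** Use (b) to obtain $X'$ in orthonormal form with $\|X-X'\|\le\delta\le1$. Along a heavy path, (2) is the adjoint recurrence of the unital maps $x\mapsto Q_\tau^*(x\otimes I)Q_\tau$. Treat the heavy paths from the root down by Theorem 3.1, and pass to the smaller children by (2). The exact maps do not increase the trace norm of Hermitian matrices. We thus obtain Hermitian matrices with $\|\tilde W_\tau-W_\tau\|_1\le\delta$ at the stated cost.

Let $V_\tau$ consist of the $\min(k_\tau,\hat r_\tau)$ leading eigenvectors of $\tilde W_\tau$, and let $V_{\bar\tau}=1$. Let $\pi_\tau$ be the orthogonal projection that applies $\widehat U_\tau V_\tau V_\tau^*\widehat U_\tau^*$ to the modes of $\tau$. Then
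$$\|X'-\pi_\tau X'\|^2\le\operatorname{tr}\big((I-V_\tau V_\tau^*)\tilde W_\tau\big)+\delta\le\sum_{i>k_\tau}\sigma_i(\mathrm{Mat}_\tau X')^2+2\delta . \tag{16}$$

The rest is the argument of [6]. Apply all $\pi_\tau$ to $X'$, parents before children. Apart from the scalar factor, the result $Y'$ has leaves $Q_\ell V_\ell$ and cores $(V_{\tau_1}\otimes V_{\tau_2})^*Q_\tau V_\tau$. These are computed simultaneously. Every orthogonal projection $\pi$ satisfies $\|X'-\pi Z\|^2\le\|X'-\pi X'\|^2+\|X'-Z\|^2$, and therefore
$$\|X'-Y'\|^2\le\sum_{\tau<\bar\tau}\|X'-\pi_\tau X'\|^2 .$$

The network $Y'$ is $(\kappa+1)$-bounded, so (b) brings it into orthonormal form up to $\delta$. The Euclidean norms of corresponding singular value tails of $X$ and $X'$ differ by at most $\delta$. With $\delta$ a small multiple of $\varepsilon^2/N$, the two inequalities in (16) give the two assertions. ∎

**Remark 4.3.** A tensor train with mode size $n$ is a single path with $q=n$, whose leaf bases are identities that are left untouched. The proof then needs only the assumption of Theorem 3.1, and the local operations cost $O(nr^3)$. The work is $\tilde O(dr^3(n+r))$, compared with $O(dnr^3)$ for sequential rounding [7].

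## 5 Time integration without sweeps

We consider $\dot A=FA$ under the following assumptions.

**A1** The operator $F$ is linear and independent of time. It has norm $L$, and $\operatorname{Re}\langle X,FX\rangle\le0$ for all $X$.

**A2** The operator $F$ is given as a TTN operator with ranks at most $D$. Each leaf carries a row of $n_\ell\times n_\ell$ matrices $[O_\ell^1,O_\ell^2,\dots]$ of spectral norm at most one. The cores $c_\tau$ are contractions, except for a root core of norm at most $\kappa\ge1$.

**A3** The initial data satisfy $\|Y^0\|\le1$ and $\|Y^0-A(0)\|\le\delta$, and $Y^0$ is in orthonormal form.

Under A2, applying $F$ to a network produces the leaves $[O_\ell^1U_\ell,O_\ell^2U_\ell,\dots]$ and, up to a permutation of rows, the cores $c_\tau\otimes C_\tau$. Hence $F^jY^0$ is $\kappa^j$-bounded. Since every tensor has an orthonormal form, we also have $L\le\kappa$.

Few-body operators satisfy A2 with moderate $\kappa$. Let
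$$F=\sum_\alpha f_\alpha\,B_1^{\alpha_1}\otimes\dots\otimes B_d^{\alpha_d},\qquad \alpha_\ell\in\{0,\dots,b\},\quad B_\ell^0=I,\quad\|B_\ell^{\alpha_\ell}\|_2\le1 .$$
Suppose that each term has at most $k$ nonzero indices and that $f$ has tree ranks at most $D$. Multiply the matrices with nonzero index by $(bd)^{-1/2}$ and compensate in $f$, which preserves its ranks. The rows at the leaves now have norm at most $(1+1/d)^{1/2}$. Bring the coefficient tensor into orthonormal form, once before the integration, and move all scalar factors to the root. This gives A2 with
$$\kappa=\max\{1,\ \sqrt e\,(bd)^{k/2}\|f\|\}.$$
For the Ising model in [5], $k=b=2$, and $D\le4$ on every tree whose subtrees are intervals of sites.

### 5.1 Formulation of the algorithm

Fix an order $p\ge1$. One step from $Y^0$ with step size $h\le1$ reads:

1. **Pre-augment.** Apply Theorem 4.2(b) to the concatenation $[Y^0,FY^0,\dots,F^pY^0]$. This gives an orthonormal network $\widehat U=\widehat U_{\bar\tau}$ with at most $p+1$ columns, and a factor $R=R_{\bar\tau}$.
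2. **Galerkin step.** Apply Theorem 4.2(a) to $[\widehat U,F\widehat U]$, and read off $B\approx\widehat U^*F\widehat U$ from the Gram matrix at the root. Solve $\dot c=Bc$, with $c(0)$ the first column of $R$. Set $\widehat Y^1=\widehat Uc(h)$.
3. **Truncate** $\widehat Y^1$ by Theorem 4.2(c) with tolerance $\vartheta$. If the result has norm greater than one, normalize it. This gives $Y^1$.

The underlying approximation is the Krylov method, which is known for matrix product states from [27]. Its execution without sweeps is what is new. The exponential of the matrix $hB$, whose size is fixed, is counted as one operation.

### 5.2 Robust error bound and properties

**Theorem 5.1.** *Assume A1–A3, fix $p$ and $D$, and let $\varepsilon,\zeta\in(0,1)$. One step from a tensor with ranks at most $r$ takes work $\tilde O(N(r^4+nr^2+n^2r))$ and depth $\tilde O(1)$. With probability at least $1-k\zeta$, the result of $k$ steps satisfies*
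$$\|Y^k-A(kh)\|\le\delta+\frac{2L^{p+1}kh}{(p+1)!}\,h^p+k(\vartheta+\varepsilon).$$
*On the same event, each step has the following properties, where $H=H^*$ and $\mathcal E(Y)=\langle Y,HY\rangle$.*

*(i) If $F=-iH$, then*
$$\big|\|Y^{j+1}\|-\|Y^j\|\big|\le\vartheta+\varepsilon,\qquad|\mathcal E(Y^{j+1})-\mathcal E(Y^j)|\le2L(\vartheta+\varepsilon).$$

*(ii) If $F=-H$, then $\mathcal E(Y^{j+1})\le\mathcal E(Y^j)+2L(\vartheta+\varepsilon)$.*

*No constant depends on singular values of matricizations or on the height of the tree.*

*Proof.* All networks in a step are $O(\kappa^p)$-bounded and have ranks at most $(1+D)(1+D+\dots+D^p)r$. Applying the leaf operators costs $O(Nn^2r)$. The cost bound thus follows from Theorem 4.2, which we use with failure probability $\zeta/3$ and an accuracy $\eta$ fixed below.

Let $\Pi=\widehat U\widehat U^*$, and let $Y_G=e^{h\Pi F\Pi}\Pi Y^0$ be the exact Galerkin solution. By A1, $\|Y_G\|\le1$. The data $B$ and $c(0)$ are accurate up to $\eta$, so $\|\widehat Y^1-Y_G\|=O(\eta)$. Projection onto the unit ball does not increase the distance to $Y_G$. Hence
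$$\|Y^1-Y_G\|\le\vartheta+O(\eta). \tag{17}$$

Step 1 gives $\|(I-\Pi)F^jY^0\|\le\eta$ for $j\le p$. By induction on $j$,
$$\|(\Pi F\Pi)^j\Pi Y^0-F^jY^0\|\le(1+L)^j\eta .$$
Both $F$ and $\Pi F\Pi$ generate contraction semigroups. Taylor's formula with integral remainder therefore yields
$$\|Y_G-e^{hF}Y^0\|\le\frac{2(hL)^{p+1}}{(p+1)!}+e(1+L)^p\eta .$$
Choose $\eta$ as a small multiple of $\varepsilon(1+\kappa)^{-p}$. The local errors are propagated by contractions, and their sum gives the global bound.

The Galerkin flow starts from $\Pi Y^0$, which is within $\eta$ of $Y^0$. It conserves norm and energy in case (i) and does not increase the energy in case (ii). On the unit ball, $\mathcal E$ has Lipschitz constant $2L$. Together with (17), this proves (i) and (ii). ∎

**Remark 5.2.** With prescribed ranks, Theorem 4.2(c) replaces $\vartheta$ by $\sqrt N$ times the best approximation error of $\widehat Y^1$. Suppose that the exact flow over one step moves each iterate at most $h\varepsilon_r$ away from the tensors of these ranks. This is the role of the usual assumption on normal components. The error is then at most $\delta+C\sqrt N\,\big(kh(h^p+\varepsilon_r)+k\varepsilon\big)$, where $C$ depends only on $L$ and $p$.
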